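\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\calF}{\mathcal F}
\newcommand{\calU}{\mathcal U}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Two-particle consensus based algorithm in any dimension]{Two-particle consensus based algorithm with restarts for non-convex optimization in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the noiseless, continuous-time consensus based optimization method with two particles on a convex body in $\R^d$. Whenever the particles have reached consensus, one of them is sent to the boundary in a random direction and the system is solved again. For every continuous objective function and every absolutely continuous initial law, the successive consensus points converge in law exactly to the Gibbs measure. For Lipschitz objective functions, an annealed version reaches accuracy $\e$, with any prescribed probability less than one, in $O(\e^{1-d}\ln^{d+6}(1/\e))$ runs. For $d\ge2$ this is optimal up to the logarithm: every strategy built on the noiseless system needs order $\e^{1-d}$ particles in total in the worst case. For convex Lipschitz objective functions, the number of runs is polynomial in $d$, the inverse relative accuracy and the aspect ratio of the body.
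\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the global minimization problem
\[
f_*:=\min_{x\in K}f(x),
\]
where $K\subset\R^d$ is a compact convex set of diameter $D$ containing a ball $B(x_c,r)$, $r>0$, and $f:K\to\R$ is continuous. The minimizer need not be unique.

The consensus based optimization method of Pinnau, Totzeck, Tse and Martin \cite{PTTM17} is, in its noiseless form, the particle system
\begin{equation}\label{main_eq}
\frac{dx^i_t}{dt}=-\lambda(x^i_t-m_t),\qquad m_t=\sum_{k=1}^N\psi^k_tx^k_t,\qquad \psi^i_t=\frac{\omega(x^i_t)}{\sum_{k=1}^N\omega(x^k_t)},\qquad i=1,\dots,N,
\end{equation}
with $\omega=e^{-\alpha f}$ and $\lambda,\alpha>0$. The weight is chosen because the Gibbs measure
\[
\pi_\alpha(x)=\frac{e^{-\alpha f(x)}{\bf 1}_K(x)}{\int_Ke^{-\alpha f(y)}\,dy}
\]
concentrates on the global minimizers as $\alpha\to\infty$. We use the same symbol for this measure and its density.

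When a diffusion term is added, convergence to a neighborhood of the minimizer is known for the mean-field equation \cite{CCTT18,FKR24} and for the particle scheme \cite{BRV25,FKR24}. The results for particles assume a unique minimizer and a growth condition around it, and their constants may be exponentially large in $\alpha$; see the discussion in \cite{FHKM26}. Modified dynamics have been designed for long times or several minimizers \cite{BDP25,FHKM26,FS25}, and separability of $f$ reduces the dependence on the dimension \cite{BRV26}. Arguments which avoid the mean-field limit use well-prepared initial data \cite{HJK20}, or the event that some initial particle is already close to a minimizer \cite{BHW24}. For a Lipschitz function and accuracy $\e$, that event costs order $\e^{-d}$ particles in the worst case.

Choi and Koo \cite{CK22} found that much more is true on the line. Two particles which enclose the unique, non-degenerate minimizer of a $\mathcal C^2$ function meet within distance $c/\sqrt\alpha$ of it for large $\alpha$, whatever the rest of the landscape looks like. They left open how their strategy could be used for $d>1$.

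Our aim is to show that two particles at a time suffice in every dimension, without structural assumptions on $f$, and that they use an almost optimal total number of particles. We repeat the experiment of \cite{CK22} along random rays. Given $X_n\in K$, one \emph{run} is the following.

\begin{quote}
Draw an independent uniform direction $\theta\in\Sp$. Solve \eqref{main_eq} with $N=2$, where $x^1_0=X_n$ and $x^2_0$ is the point at which the ray $X_n+\R_+\theta$ leaves $K$. Let $X_{n+1}$ be the common limit of the two particles.
\end{quote}

There is no step size, no memory and no acceptance test. To measure convergence, we call the intersection of $K$ with a line a \emph{chord}. For $V\ge2$, let $\calF_V$ be the set of Borel functions $\phi:K\to[0,1]$ whose total variation on each chord is at most $V$, and put
\[
\dist_V(\mu,\nu):=\sup_{\phi\in\calF_V}|\mu(\phi)-\nu(\phi)|,\qquad \mu(\phi):=\int\phi\,d\mu .
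\]
The class $\calF_V$ contains the indicators of closed convex sets and the $(V/D)$-Lipschitz functions with values in $[0,1]$. In particular, convergence in $\dist_V$ implies weak convergence. For $0<R\le D$ we set
\begin{equation}\label{def_Lam}
\Lambda_\alpha(R):=\max\Big\{1,\ \frac{|\Sp|}{2}R^{d-1}\sup_{I\text{ chord}}\int_I\pi_\alpha\Big\},
\end{equation}
where the integral is taken with respect to length.

\begin{theorem}\label{thm_1}
Let $d\ge1$, $f\in\mathcal C(K)$ and $\alpha>0$. Then $\pi_\alpha$ is invariant for the Markov chain $(X_n)$. If the law $\mu_0$ of $X_0$ is absolutely continuous, then the law $\mu_n$ of $X_n$ satisfies $\dist_V(\mu_n,\pi_\alpha)\to0$ for every $V\ge2$. Moreover, with $H_0:=\int\ln(d\mu_0/d\pi_\alpha)\,d\mu_0$,
\[
\frac1n\sum_{m=1}^n\dist_V(\mu_m,\pi_\alpha)\le4\log_2(6nV)\sqrt{\frac{\Lambda_\alpha(D)(1+H_0)}{n}},\qquad\forall\,n\ge1.
\]
\end{theorem}

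For a uniform start, $H_0$ can be of order $\alpha$. We remove this factor by raising $\alpha$ gradually. Let $f$ be $L$-Lipschitz, suppose $M:=\alpha LD\ge2$, and put $J:=\lceil\log_2M\rceil$. The \emph{annealed algorithm with stage length $n$} starts from a uniform point of $K$. For $j=0,\dots,J$ in turn, it performs $n_j$ runs with parameter $\alpha_j:=2^{j-J}\alpha$, where the $n_j$ are independent and uniform on $\{1,\dots,n\}$. Its output $X$ is the last consensus point.

\begin{theorem}\label{thm_2}
Let $f$ be $L$-Lipschitz on $K$, $M=\alpha LD\ge2$, $\delta\in(0,\frac12]$ and $\ell:=\ln(M/\delta)$. The output of the annealed algorithm satisfies
\begin{equation}\label{concl}
\dist_M(\mathrm{Law}(X),\pi_\alpha)\le\delta\qquad\mbox{and}\qquad\mathbb P\Big(f(X)-f_*>\frac{(d+4)\ell}{\alpha}\Big)\le\delta
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $n\ge C\delta^{-2}M^{d-1}\ell^6$, where $C$ depends only on $d$ and $D/r$.
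\item[(ii)] $c_1|x-x_*|^p\le f(x)-f_*\le c_2|x-x_*|^p$ on $K$ for some $x_*\in K$, $c_1,c_2>0$ and $p\ge1$, and $n\ge C\delta^{-2}\ell^{2d+4}$, where $C$ is independent of $\alpha$ and $\delta$.
\item[(iii)] $f$ is convex and $n\ge(dMD/(r\delta))^C$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{remark}
Let $0<\e\le LD/2$, and take $\alpha=C_d\,\e^{-1}\ln(LD/(\e\delta))$ with $C_d$ large. By (i), the output satisfies $f(X)\le f_*+\e$ with probability at least $1-\delta$ after at most
\[
C\delta^{-2}\Big(\frac{LD}{\e}\Big)^{d-1}\ln^{d+6}\frac{LD}{\e\delta}
\]
runs. This saves a full dimension over random initialization. Theorem \ref{thm_3} below shows that the exponent $d-1$ cannot be lowered by larger swarms, other initial data or other restart rules. At $d=1$ the exponent vanishes, in agreement with \cite{CK22}.
\end{remark}

\begin{remark}
Case (ii) applies with $p=2$ to every Lipschitz $f$ with a unique interior minimizer near which $f$ is $\mathcal C^2$ with positive definite Hessian. Testing \eqref{concl} with a ball and using \eqref{laplace} below, we get $|X-x_*|\le c/\sqrt\alpha$ with probability at least $1-2\delta$, where $c$ is independent of $\alpha$. This is the error estimate of \cite{CK22}, in any dimension, after a number of runs polynomial in $\ln\alpha$.
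\end{remark}

\begin{remark}
Consensus based sampling \cite{CHSV22} is exact for Gaussian targets in the mean-field limit, and its bias for other targets can be removed by a Metropolis correction \cite{SWZ23}. Theorem \ref{thm_1} needs neither a limit in $N$ nor a correction. The closest sampler is hit-and-run \cite{BRS93,Smi84}, which resamples from $\pi_\alpha$ on a random chord; its use with annealing is due to \cite{KV06,RS94}. Our move along the ray is deterministic, so the transition kernel is singular, and the usual minorization and conductance arguments for hit-and-run do not apply to it. Our main observation is that, when little entropy is dissipated, the law of the chain hardly depends on the lines that were drawn. We may then replace $k$ independent lines by $k$ copies of one line, on which the dynamics is explicit. The control of this dependence by entropy increments is borrowed from the theory of random walks \cite{BDKY15,KV83}.
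\end{remark}

\begin{remark}
As in \cite{CK22}, each run is solved exactly up to $t=\infty$. We count particles and not evaluations of $f$, so there is no conflict with the lower bound $\e^{-d}$ for the latter \cite{NY83}. The restarts are essential to our proof. We do not know whether a single run of a large swarm can attain the exponent $d-1$ for all Lipschitz functions.
\end{remark}

Section \ref{sec:WP} solves the two-particle system and proves the invariance of $\pi_\alpha$. Theorems \ref{thm_1} and \ref{thm_2} are proved in Sections \ref{sec:Pf1} and \ref{sec:Pf2}, and the lower bound is given in Section \ref{ssec:N>2}.

\section{Well-posedness and invariance of the Gibbs measure}\label{sec:WP}

The two-particle system has a conserved quantity. It gives well-posedness for merely continuous $f$, and it identifies the consensus point as a median.

\begin{lemma}\label{lem_median}
Let $f\in\mathcal C(K)$ and $a,b\in K$. The system \eqref{main_eq} with $N=2$ and $(x^1_0,x^2_0)=(a,b)$ has a unique global classical solution. Both particles converge to the point $x_\infty$ of the segment $[a,b]$ determined by
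\[
\int_{[a,x_\infty]}\omega=\int_{[x_\infty,b]}\omega .
\]
\end{lemma}

\begin{proof}
The system reads $(x^1_t)'=\lambda\psi^2_t(x^2_t-x^1_t)$ and $(x^2_t)'=-\lambda\psi^1_t(x^2_t-x^1_t)$. Hence $x^2_t-x^1_t=e^{-\lambda t}(b-a)$, which settles the case $a=b$. Otherwise, any solution has the form $x^i_t=a+s^i_t(b-a)$ with $0\le s^1_t<s^2_t=s^1_t+e^{-\lambda t}\le1$. Put $G(s):=\int_0^s\omega(a+\tau(b-a))\,d\tau$. Then
\[
\frac{d}{dt}\big(G(s^1_t)+G(s^2_t)\big)=\lambda e^{-\lambda t}\big(\omega(x^1_t)\psi^2_t-\omega(x^2_t)\psi^1_t\big)=0,
\]
and thus
\begin{equation}\label{conserved}
G(s^1_t)+G(s^1_t+e^{-\lambda t})=G(1).
\end{equation}
The left hand side is strictly increasing in $s^1_t\in[0,1-e^{-\lambda t}]$. It is at most $G(1)$ at the left end and at least $G(1)$ at the right end. So \eqref{conserved} has exactly one root, which proves uniqueness. Since $G$ is $\mathcal C^1$ with $G'>0$, the root is a $\mathcal C^1$ function of $t$, and differentiating \eqref{conserved} shows that it solves the system. As $t\to\infty$, it tends to the solution of $2G(s)=G(1)$.
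\end{proof}

\begin{remark}
A run need not decrease $f$, however large $\alpha$ is. For $f(x)=1-x^2$ on $[-1,1]$, particles starting at the two global minimizers meet at the global maximizer.
\end{remark}

From now on we write $\pi=\pi_\alpha$, and $\sigma$ is the uniform probability measure on $\Sp$. Fix $\theta\in\Sp$. For $x=y+s\theta\in K$ with $y\perp\theta$, set
\[
p_\theta(y):=\int_\R\pi(y+\tau\theta)\,d\tau,\qquad q:=\frac1{p_\theta(y)}\int_{-\infty}^s\pi(y+\tau\theta)\,d\tau .
\]
The points of $K$ with $p_\theta(y)=0$ form a null set. On every other chord parallel to $\theta$, the quantile $q$ is an increasing homeomorphism onto $[0,1]$. In the coordinates $(y,q)$, the measure $\pi$ is $p_\theta(y)\,dy\,dq$. We define
\[
(U_\theta g)(y,q):=g(y,\,2q \bmod 1).
\]
The doubling map preserves the Lebesgue measure on $[0,1]$. Hence $U_\theta$ preserves $\pi$-integrals and is an isometry of $L^2(\pi)$. Being a composition operator, it also satisfies $U_\theta(F(g))=F(U_\theta g)$ for every function $F$.

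\begin{lemma}\label{lem_inv}
One run transforms a finite measure $g_n\pi$ into $g_{n+1}\pi$, where
\begin{equation}\label{evol}
g_{n+1}=\int_{\Sp}U_\theta g_n\,d\sigma(\theta).
\end{equation}
In particular, $\pi$ is invariant and $\|g_{n+1}\|_\infty\le\|g_n\|_\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_median}, a run in the direction $\theta$ maps $(y,q)$ to $(y,\frac{1+q}2)$, and a run in the direction $-\theta$ maps it to $(y,\frac q2)$. The two images of $g_n\pi$ have densities $2g_n(y,2q-1){\bf 1}_{q>1/2}$ and $2g_n(y,2q){\bf 1}_{q<1/2}$, whose mean is $U_\theta g_n$. Since $\sigma$ is symmetric, \eqref{evol} follows.
\end{proof}

\section{Proof of Theorem \ref{thm_1}}\label{sec:Pf1}

In this section $(g_n)$ solves \eqref{evol} with $g_0\ge0$ and $\int g_0\,d\pi\le1$. Masses less than one will be needed for the annealed algorithm. We set
\[
\Ent(g):=\int(g\ln g-g+1)\,d\pi\ge0,
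\]
and assume $\Ent(g_0)<\infty$. For a probability density, this is the relative entropy. If $g_0\le W$ with $W\ge1$, then $\Ent(g_0)\le1+\ln W$.

We first compare $k$ runs along independent lines with $k$ runs along a single line.

\begin{lemma}\label{lem_ent}
The sequence $\Ent(g_n)$ is non-increasing, and for all $n\ge0$ and $k\ge1$ we have
\[
\iint\Big(\sqrt{g_{n+k}}-\sqrt{U_\theta^kg_n}\Big)^2d\pi\,d\sigma\le\Delta_{n,k}:=k\big(\Ent(g_n)-\Ent(g_{n+k})\big).
\]
\end{lemma}

\begin{proof}
Put $a=U_\theta g_n$ and $b=g_{n+1}=\int a\,d\sigma$. Since $\Ent(U_\theta g_n)=\Ent(g_n)$ for each $\theta$,
\begin{equation}\label{diss}
\Ent(g_n)-\Ent(g_{n+1})=\iint\Big(a\ln\frac ab-a+b\Big)d\pi\,d\sigma\ge\iint\big(\sqrt a-\sqrt b\big)^2d\pi\,d\sigma,
\end{equation}
where we used $\ln\sqrt{b/a}\le\sqrt{b/a}-1$. Next, we write
\[
\sqrt{g_{n+k}}-\sqrt{U_\theta^kg_n}=\sum_{j=0}^{k-1}U_\theta^{k-1-j}\Big(\sqrt{g_{n+j+1}}-\sqrt{U_\theta g_{n+j}}\Big).
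\]
Each $U_\theta$ is an isometry. Hence, by \eqref{diss}, the squared $L^2(\pi\otimes\sigma)$ norm of the $j$-th term is at most $\Ent(g_{n+j})-\Ent(g_{n+j+1})$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

On each chord, $U^k_\theta g_n$ is $2^{-k}$-periodic in $q$. It is therefore almost orthogonal to the following test functions.

\begin{definition}
For a bounded Borel function $u:K\times\Sp\to\R$, let $\bar u(x):=\int u(x,\theta)\,d\sigma(\theta)$. Given $\Lambda\ge1$ and $V\ge2$, we write $u\in\calU(\Lambda,V)$ if
\begin{itemize}
\item[(a)] $|\bar u|\le1$, $|u|\le\Lambda$ and $\int u^2\,d\sigma\le\Lambda$ everywhere;
\item[(b)] for every $\theta$ and every chord $I$ parallel to $\theta$, we have $\int_Iu(\cdot,\theta)\,\pi=0$, and the total variation of $u(\cdot,\theta)$ on $I$ is at most $3V\Lambda$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_key}
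Let $e_n:=\sup_{u\in\calU(\Lambda,V)}|\int\bar u\,g_n\,d\pi|$. Then $e_n\to0$, and
\begin{equation}\label{key}
\frac1n\sum_{m=1}^ne_m\le4\log_2(6nV)\sqrt{\frac{\Lambda(1+\Ent(g_0))}{n}},\qquad\forall\,n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in\calU(\Lambda,V)$. On a chord parallel to $\theta$, omitting $y$ and $\theta$ from the notation, we have
\[
\int_0^1u(q)\,g_n(2^kq\bmod1)\,dq=\int_0^1g_n(q)\Big(2^{-k}\sum_{j=0}^{2^k-1}u\big(2^{-k}(q+j)\big)\Big)dq .
\]
The expression in parentheses is a Riemann sum of mesh $2^{-k}$ for $\int_0^1u\,dq=0$. By (b), its absolute value is at most $3V\Lambda2^{-k}$. Integrating against $p_\theta(y)\,dy$, we obtain
\begin{equation}\label{riemann}
\Big|\int u(\cdot,\theta)\,U_\theta^kg_n\,d\pi\Big|\le3V\Lambda2^{-k}.
\end{equation}
Now put $a=g_{n+k}$ and $b=U^k_\theta g_n$, and note that $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$. By (a), $\iint u^2a\,d\pi\,d\sigma\le\Lambda$. Thus Lemma \ref{lem_ent} gives
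\[
\Big|\iint u\,(a-b)\,d\pi\,d\sigma\Big|\le2\sqrt{\Lambda\Delta_{n,k}}+\Lambda\Delta_{n,k}.
\]
We combine this with \eqref{riemann} if $\Lambda\Delta_{n,k}\le1$, and use $e_{n+k}\le1$ otherwise. In both cases,
\begin{equation}\label{block}
e_{n+k}\le3\sqrt{\Lambda\Delta_{n,k}}+3V\Lambda2^{-k}.
\end{equation}
The sequence $\Ent(g_n)$ converges, so $\Delta_{n,k}\to0$ for fixed $k$. Letting $n\to\infty$ and then $k\to\infty$ shows that $e_n\to0$.

For \eqref{key} we may assume $n\ge\Lambda$, since $e_m\le1$. Choose $k=\lceil\log_2(3nV)\rceil\le\log_2(6nV)$. We bound the terms with $m<k$ by one, and the others by \eqref{block}. Since $\sum_{m\ge0}\Delta_{m,k}\le k^2\Ent(g_0)$, the Cauchy--Schwarz inequality yields
\[
\frac1n\sum_{m=1}^ne_m\le\frac kn+3k\sqrt{\frac{\Lambda\Ent(g_0)}n}+\frac\Lambda n\le k\sqrt{\frac\Lambda n}\Big(2+3\sqrt{\Ent(g_0)}\Big)\le4k\sqrt{\frac{\Lambda(1+\Ent(g_0))}n}.\qedhere
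\]
\end{proof}

It remains to write $\phi-\pi(\phi)$ as an average over directions of functions with mean zero on chords. Polar coordinates do this, with no use of the regularity of $f$.

\begin{lemma}\label{lem_polar}
For $\phi\in\calF_V$ and $0<R\le D$, there exists $u\in\calU(\Lambda_\alpha(R),V)$ with
\[
\bar u(x)=\int_{|z-x|\le R}\big(\phi(x)-\phi(z)\big)\pi(z)\,dz .
\]
\end{lemma}

\begin{proof}
Let $\kappa(\tau):=\frac12|\Sp|\,|\tau|^{d-1}{\bf 1}_{|\tau|\le R}$, and define
\[
u(x,\theta):=\int_\R\big(\phi(x)-\phi(x+\tau\theta)\big)\kappa(\tau)\pi(x+\tau\theta)\,d\tau,\qquad w(x,\theta):=\int_\R\kappa(\tau)\pi(x+\tau\theta)\,d\tau .
\]
Polar coordinates around $x$ give the formula for $\bar u$, and also $\int w\,d\sigma\le1$. Since $|u|\le w\le\Lambda_\alpha(R)$, condition (a) holds.

Parametrize a chord $I$ parallel to $\theta$ by length. On it,
\[
u(s)=\int_I\big(\phi(s)-\phi(s')\big)\kappa(s'-s)\pi(s')\,ds' .
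\]
The kernel $(\phi(s)-\phi(s'))\kappa(s'-s)$ is antisymmetric, so $\int_Iu\,\pi=0$. Its total variation in $s$ is at most $(V+4)\|\kappa\|_\infty\le3V\|\kappa\|_\infty$, and $\|\kappa\|_\infty\int_I\pi\le\Lambda_\alpha(R)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_1}]
The invariance was shown in Lemma \ref{lem_inv}. Write $\mu_n=g_n\pi$. For $R=D$, Lemma \ref{lem_polar} gives $\bar u=\phi-\pi(\phi)$. Hence $\dist_V(\mu_n,\pi)\le e_n$ with $\Lambda=\Lambda_\alpha(D)$. If $H_0<\infty$, both remaining assertions follow from Lemma \ref{lem_key}.

If $H_0=\infty$, only the convergence has to be proved. We apply Lemma \ref{lem_key} to the initial datum $\min\{g_0,W\}$. Since \eqref{evol} is linear and preserves mass and sign,
\[
\limsup_{n\to\infty}\dist_V(\mu_n,\pi)\le\int(g_0-W)_+\,d\pi,
\]
and the right hand side tends to zero as $W\to\infty$.
\end{proof}

\begin{remark}
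The metric in Theorem \ref{thm_1} cannot in general be replaced by total variation. For $d=1$ there is only one line, so $g_{n+1}=U_\theta g_n$ and $\|g_n-1\|_{L^1(\pi)}$ is constant in $n$.
\end{remark}

\section{Proof of Theorem \ref{thm_2}}\label{sec:Pf2}

We normalize $f_*=0$. In the three lemmas below, $f$ is $L$-Lipschitz and $M$ is any number with $M\ge\max\{2,\alpha LD\}$. Then $\ln\pi$ is $(M/D)$-Lipschitz on $K$, and the lemmas apply with the same $M$ at every stage of the annealed algorithm. We write $v_d$ for the volume of the unit ball, with $v_0=1$. Comparison with a double cone and a cylinder gives $\frac2dv_{d-1}\le v_d\le2v_{d-1}$.

\begin{lemma}\label{lem_vol}
We have $\pi\le eM^d|K|^{-1}e^{-\alpha f}$ on $K$, and $\Lambda_\alpha(D)\le4d\,(2MD/r)^{d-1}$.
\end{lemma}

\begin{proof}
If $x_*$ is a minimizer, then $\alpha f\le1$ on $x_*+(K-x_*)/M\subset K$. Thus $\int_K\omega\ge e^{-1}M^{-d}|K|$, which is the first claim.

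Let $I$ be a chord parallel to $\theta$, and let $h=1/(2M)$. Consider the map $(x,z)\mapsto(1-h)x+h(x_c+z)$, defined for $x\in I$ and $z\perp\theta$ with $|z|\le r$. It is injective with values in $K$, its Jacobian is $(1-h)h^{d-1}$, and it moves $x$ by at most $hD$. Therefore
\[
1\ge\tfrac12e^{-1/2}\,v_{d-1}(hr)^{d-1}\int_I\pi .
\]
Since $|\Sp|=dv_d\le2dv_{d-1}$, the second claim follows.
\end{proof}

The next two lemmas serve only for the convex case, where we compare the algorithm with hit-and-run. Let $\Pi_\theta\phi(x)$ be the $\pi$-average of $\phi$ over the chord through $x$ parallel to $\theta$, or $\phi(x)$ if that chord is a point. The transition operator of hit-and-run is $Q:=\int\Pi_\theta\,d\sigma$. It is a contraction of $L^1(\pi)$.

\begin{lemma}\label{lem_reg}
For $\zeta\in(0,\frac12]$ there exists $V\ge M$, with $\ln V\le Cd\ln(dMD/(r\zeta))$ for an absolute constant $C$, such that the following holds. For every Borel function $\phi:K\to[0,1]$ there is $\tilde\phi\in\calF_V$ with $\|Q\phi-\tilde\phi\|_{L^1(\pi)}\le\zeta$.
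\end{lemma}

\begin{proof}
We set
\[
\beta:=\frac{\zeta}{2edM^d},\qquad\rho:=\frac{\beta r}2\le\frac DM,\qquad\gamma:=\frac{\zeta}{2(d+2M+9)},\qquad K':=(1-\beta)K+\beta x_c .
\]
Then $B(x,2\rho)\subset K$ for $x\in K'$, and $\pi(K\setminus K')\le eM^dd\beta=\zeta/2$ by Lemma \ref{lem_vol}. For $x\in K'$, polar coordinates give $Q\phi(x)=\int\phi(y)\pi(y)\,dy/S(x,y)$, where
\[
S(x,y):=\frac{|\Sp|}2|x-y|^d\int_\R\pi\big(y+s(x-y)\big)\,ds .
\]

Let $x,x'\in K'$ with $|x-x'|\le\gamma^2\rho^2/D$, and let $y\in K$ with $|y-x|\ge\gamma\rho$. Suppose $z=y+s(x-y)\in K$, and put $s'=(1-\gamma)s+\gamma$. The ball of radius $2\gamma\rho$ around the point $y+s'(x-y)=(1-\gamma)z+\gamma x$ lies in $K$. Since $|s'|\le D/(\gamma\rho)$, the point $y+s'(x'-y)$ is within $\gamma\rho$ of its center. Hence this point belongs to $K$ and is within $2\gamma D$ of $z$. We also have $|x'-y|\ge(1-\gamma)|x-y|$. Changing variables from $s$ to $s'$, we find
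\[
S(x',y)\ge(1-\gamma)^{d+1}e^{-2\gamma M}S(x,y)\ge\big(1-(d+1+2M)\gamma\big)S(x,y).
\]
On the other hand, $B(x,\gamma\rho)\subset B(x',\rho)\subset K$, and $\pi$ varies by a factor of at most $e^2$ on $B(x',\rho)$. So a hit-and-run step from $x'$ lands in $B(x,\gamma\rho)$ with probability at most $e^2\gamma\le8\gamma$. The two estimates show that the steps from $x$ and from $x'$ are within $(d+2M+9)\gamma=\zeta/2$ of each other in total variation. In particular, $|Q\phi(x)-Q\phi(x')|\le\zeta/2$.

Cut $K'$ by a grid of cubes of diameter $\gamma^2\rho^2/D$. On each piece, let $\tilde\phi$ equal one of the values which $Q\phi$ takes there, and put $\tilde\phi=0$ outside $K'$. Then $\|Q\phi-\tilde\phi\|_{L^1(\pi)}\le\zeta$. The pieces are convex, and a chord meets at most $Cd^{3/2}D^2/(\gamma\rho)^2$ of them. This gives the bound on $V$.
\end{proof}

We shall use the following form of a theorem of Lov\'asz and Vempala \cite[Theorem 1.1]{LV06}. Let $\pi$ be a log-concave probability density whose support has diameter at most $D$. Suppose that every level set $\{\pi\ge c\}$ of probability at least $1/8$ contains a ball of radius $r'$. Let $\mu$ be a probability measure with $\mu\le W\pi$, and let $\eta\in(0,\frac12]$. Then the law after $t$ steps of hit-and-run started from $\mu$ is within $\eta$ of $\pi$ in total variation, provided that
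\begin{equation}\label{LV}
t\ge C\Big(\frac{dD}{r'}\Big)^2\ln^5\frac{WdD}{r'\eta},
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem_cvx}
Let $f$ be convex, $W\ge1$ and $\eta\in(0,\frac12]$. Let $(g_m)$ solve \eqref{evol} with $0\le g_0\le W$ and $\frac12\le\int g_0\,d\pi\le1$. There is an absolute constant $C$ such that, for $n\ge(dMD\ln(eW)/(r\eta))^C$, the measure $\bar\nu:=\frac1n\sum_{m=1}^ng_m\pi$ satisfies
\[
\big|\bar\nu(\phi-\pi(\phi))\big|\le3\eta,\qquad\forall\,\phi\in\calF_M .
\]
\end{lemma}

\begin{proof}
We first estimate $r'$. Let $E\subset K$ be compact and convex with $\pi(E)\ge1/8$. Let $w$ be its minimal width, attained in the direction $\theta$, and put $h=1/(d+M)$. For $|s|\le r$, the set $(1-h)E+h(x_c+s\theta)$ lies in $K$ and has probability at least $(1-h)^de^{-hM}/8\ge e^{-2}/8$. Two such sets are disjoint if their parameters differ by at least $w/h$. Hence $2rh/w\le8e^2$. By John's theorem, $E$ contains a ball of radius $w/(2d)$, so we may take $r'=r/(60d(d+M))$.

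The normalization of $\bar\nu$ is at most $2W\pi$. Let $t$ be the least integer satisfying \eqref{LV} with $2W$ in place of $W$. Then
\begin{equation}\label{cvx1}
\big|\bar\nu(Q^t\phi-\pi(\phi))\big|\le\eta .
\end{equation}
Take $\zeta=\eta/(2tW)$ and $V$ as in Lemma \ref{lem_reg}. For each $i\ge0$ there is $\tilde\phi_i\in\calF_V$ within $\zeta$ of $Q^i\phi$ in $L^1(\pi)$; for $i=0$ we take $\phi$ itself. The function $u=\tilde\phi_i-\Pi_\theta\tilde\phi_i$ belongs to $\calU(1,V)$, and $\bar u=\tilde\phi_i-Q\tilde\phi_i$. Lemma \ref{lem_key} and the bound $\bar\nu\le W\pi$ give
\begin{equation}\label{cvx2}
\big|\bar\nu(Q^i\phi-Q^{i+1}\phi)\big|\le4\log_2(6nV)\sqrt{\frac{2+\ln W}n}+2W\zeta .
\end{equation}
Both $t$ and $\ln V$ are bounded by a fixed power of $dMD\ln(eW)/(r\eta)$. So the right hand side of \eqref{cvx2} is at most $2\eta/t$ if $C$ is large enough. We sum over $0\le i<t$ and add \eqref{cvx1}.
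\end{proof}

We can now follow the annealed algorithm. Weak convergence does not improve an upper bound on the density. It does show that little mass sits where $f$ is large, and this keeps the bound from deteriorating much when $\alpha$ is doubled.

\begin{proof}[Proof of Theorem \ref{thm_2}]
Write $\pi_j=\pi_{\alpha_j}$, and note that $\frac12<\alpha_0LD\le1$. We set
\[
\eta:=\frac{\delta}{4(J+1)},\qquad A:=\ln\frac{eM^d}{\eta},\qquad W_j:=e^{1+j(A+1)},\qquad W:=W_J .
\]
Since $J+1\le2M$ and $\ell\ge\ln4$, we have $A+1\le(d+4)\ell$. Moreover, $1/\eta\le C\ell/\delta$ and $\ln W\le Cd\ell^2$ with an absolute constant $C$. By Lemma \ref{lem_vol},
\begin{equation}\label{tail}
\pi_j(\{\alpha_jf>A+s\})\le\eta e^{-s},\qquad\forall\,s\ge0 .
\end{equation}

\emph{Step 1: a single stage.} Let $\nu\le W\pi_j$ be a measure with mass in $[\frac12,1]$, and let $\bar\nu$ be its image under stage $j$. Thus $\bar\nu$ is the mean of the images of $\nu$ after $1,\dots,n$ runs. We claim that in each of the three cases
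\begin{equation}\label{stage}
\big|\bar\nu(\phi-\pi_j(\phi))\big|\le3\eta,\qquad\forall\,\phi\in\calF_M .
\end{equation}
In case (iii) this is Lemma \ref{lem_cvx}.

For the other two cases, let $R_j$ be the diameter of $E_j:=\{\alpha_jf\le A+\ln W\}$. By \eqref{tail} and $\bar\nu\le W\pi_j$, both $\pi_j$ and $\bar\nu$ give mass at most $\eta$ to $K\setminus E_j$. Hence the pairs $(x,z)$ with $|x-z|>R_j$ have measure at most $2\eta$ under $\bar\nu\otimes\pi_j$. Lemmas \ref{lem_key} and \ref{lem_polar} then yield
\begin{equation}\label{stage2}
\big|\bar\nu(\phi-\pi_j(\phi))\big|\le2\eta+4\log_2(6nM)\sqrt{\frac{\Lambda_{\alpha_j}(R_j)(2+\ln W)}{n}} .
\end{equation}
In case (i), Lemma \ref{lem_vol} gives $\Lambda_{\alpha_j}(R_j)\le\bar\Lambda:=CM^{d-1}$. In case (ii), we have, for every chord $I$,
\begin{equation}\label{laplace}
R_j\le C\ell^{2/p}\alpha_j^{-1/p},\qquad\int_Ie^{-\alpha_jf}\le C\alpha_j^{-1/p},\qquad\int_Ke^{-\alpha_jf}\ge c\,\alpha_j^{-d/p}.
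\end{equation}
The first two estimates follow from $f\ge c_1|x-x_*|^p$. For the third, we use $f\le c_2|x-x_*|^p$ on $x_*+h(K-x_*)$ with $h=(2LD\alpha_j)^{-1/p}\le1$. The powers of $\alpha_j$ cancel in \eqref{def_Lam}, and we obtain $\Lambda_{\alpha_j}(R_j)\le\bar\Lambda:=C\ell^{2(d-1)}$.

In both cases $\ln\bar\Lambda\le C\ell$. The last term of \eqref{stage2} is decreasing in $n$, and it is at most $\eta$ once $n\ge C\bar\Lambda\delta^{-2}\ell^6$ with $C$ large enough. This is the assumption on $n$, so \eqref{stage} holds.

\emph{Step 2: induction over the stages.} We show that the law of the point at the beginning of stage $j$ dominates a measure $\nu_j$ with
\[
\nu_j\le W_j\pi_j\qquad\mbox{and}\qquad\nu_j(K)\ge1-4j\eta\ge\tfrac12 .
\]
For $j=0$ we take the uniform law, which is at most $e\,\pi_0$ because $0\le\alpha_0f\le1$.

Given $\nu_j$, let $\bar\nu_j$ be its image under stage $j$. It has the same mass, and $\bar\nu_j\le W_j\pi_j$ by Lemma \ref{lem_inv}. The function $\phi_j:=\min\{1,(\alpha_jf-A)_+\}$ belongs to $\calF_M$, and $\pi_j(\phi_j)\le\eta$ by \eqref{tail}. Hence \eqref{stage} gives
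\[
\bar\nu_j(\{\alpha_jf\ge A+1\})\le\bar\nu_j(\phi_j)\le4\eta .
\]
For $j<J$, let $\nu_{j+1}$ be the restriction of $\bar\nu_j$ to $\{\alpha_jf<A+1\}$. On this set
\[
\frac{\pi_j}{\pi_{j+1}}=e^{\alpha_jf}\,\frac{\int_Ke^{-2\alpha_jf}}{\int_Ke^{-\alpha_jf}}\le e^{A+1},
\]
so $\nu_{j+1}$ has both required properties.

\emph{Step 3: the output.} The law $\mu$ of $X$ dominates $\bar\nu_J$, and the difference has mass at most $4J\eta$. By \eqref{stage},
\[
\dist_M(\mu,\pi_\alpha)\le3\eta+4J\eta=\delta-\eta .
\]
Consequently $\mathbb P(\alpha f(X)\ge A+1)\le\mu(\phi_J)\le\delta$. Since $A+1\le(d+4)\ell$, this proves \eqref{concl}.
\end{proof}

\subsection{Remark on the case $N>2$}\label{ssec:N>2}

An example in \cite{CK22} shows that additional particles can increase the error on the line. In higher dimensions, we show that larger swarms cannot lower the worst-case total number of particles by more than a power of the logarithm.

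By a \emph{strategy with $n$ particles} we mean a possibly randomized procedure which solves \eqref{main_eq} finitely many times and then returns a point of $K$. Each time, it chooses $N$, $\lambda$, $\alpha$ and the initial positions in $K$. These choices and the output may depend on the earlier trajectories and on all values of $f$ along them. The swarm sizes must add up to at most $n$.

\begin{theorem}\label{thm_3}
Let $d\ge2$ and $L,\e>0$. Suppose that, for every $L$-Lipschitz function $f$ with a unique minimizer, a strategy with $n$ particles returns a point $X$ such that $\mathbb P(f(X)\le f_*+\e)\ge\frac12$. Then
\[
n+1\ge\frac1{2d}\Big(\frac{Lr}{2\e}\Big)^{d-1}.
\]
\end{theorem}

\begin{proof}
Put $\rho=2\e/L$ and $f_a(x):=\min\{L|x-a|,2\e\}$, where $a$ is uniform in $B(x_c,r)$. Fix the random choices of the strategy, and apply it to the constant function $2\e$. All weights are then equal and $m_t$ is constant in each run, so every particle moves along a segment. The trajectories and the output therefore lie on $n+1$ lines.

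Suppose that $a$ is at distance greater than $\rho$ from these lines. Then the same trajectories solve \eqref{main_eq} for $f_a$, and solutions are unique because $f_a$ is Lipschitz. So the strategy returns the same point, at which $f_a=2\e>\min f_a+\e$.

The $\rho$-neighborhood of a line meets $B(x_c,r)$ in a set of volume at most $2rv_{d-1}\rho^{d-1}\le d(\rho/r)^{d-1}v_dr^d$. Averaging over $a$ and over the random choices, we conclude that $\frac12\le(n+1)\,d\,(\rho/r)^{d-1}$.
\end{proof}

\end{document}
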